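\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sine}{\mathrm{Sine}_{\beta}}
\begin{document}

\title{On the time to local equilibrium of the eigenvalues of a Hermitian
L\'{e}vy process with jumps of rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
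\maketitle
\tableofcontents

\begin{abstract}
We study real symmetric and complex Hermitian $d\times d$ L\'{e}vy processes
made of a scalar drift, a multiple of the matrix Brownian motion and jumps of
rank one. Either of the two random parts may be absent. The sizes of the jumps
follow an arbitrary fixed L\'{e}vy measure, and their directions are isotropic
with dimension-free cumulant bounds. We prove that the local eigenvalue
process at time $t$ converges in law to the sine process as soon as
$td\rightarrow\infty$, however slowly, provided that the initial Stieltjes
transform is asymptotically a nonreal constant on the single scale $t$. A
bounded value of $td$ does not suffice. This is a sharp form of Dyson's
relaxation conjecture, and it needs no Gaussian component. It yields sine
statistics at regular bulk points for the matrix models of the
Bercovici--Pata bijection. We also obtain the limit of the microscopic
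dynamics, in finite-dimensional distributions. It is a stationary Markov
process which, unlike its marginal law, depends on the L\'{e}vy triplet.
\end{abstract}

\section{Introduction}

Hermitian L\'{e}vy processes with jumps of rank one link classical and free
infinite divisibility. Benaych-Georges \cite{BG} and Cabanal-Duvillard
\cite{CD} attached such a matrix model to each infinitely divisible law on
$\R$. They showed that its spectral distribution converges to the image of
that law under the bijection of Bercovici and Pata \cite{BP}; see \cite{PPR}
for a functional version. These results describe the spectrum on the global
scale.

For the matrix Brownian motion much more is known. With the spectrum
normalized to be of order one, Dyson \cite{Dy} predicted that the repulsion
between the eigenvalues brings them to local equilibrium in a time of order
$1/d$. For general initial data this was proved for $t\geq d^{-1+\varepsilon}$
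by Landon and Yau \cite{LY} and, at a fixed energy, by Landon, Sosoe and Yau
\cite{LSY}. In the complex case, determinantal formulas reach times within
logarithmic factors of $1/d$ \cite{CNV}. They also give the relaxation of the
infinite system from suitable configurations \cite{KT}, \cite{AL}.

P\'{e}rez-Abreu and Rocha-Arteaga \cite{PR} began the study of the analog of
Dyson's motion for processes with jumps. They observed that one jump of rank
one can move all the eigenvalues at once. They also observed that the terms
$1/(\lambda_{i}-\lambda_{j})$ in their stochastic equation come from the
Gaussian component alone. This raises the question whether jumps produce
Dyson's local equilibrium, and how long they take to do so.

We answer it for the processes
\begin{equation}
X(t)=X(0)+\tfrac{1}{d}L(td),\qquad t\geq0. \label{X}
\end{equation}
Here $L$ is the sum of a scalar drift, $\sigma$ times the matrix Brownian
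motion, and jumps $rxx^{\ast}$ with intensity $\nu(\dd r)\pi_{d}(\dd x)$. The
L\'{e}vy measure $\nu$ on $\R$ is arbitrary, and $(\sigma,\nu)\neq(0,0)$ does
not depend on $d$. The law $\pi_{d}$ is isotropic and satisfies the cumulant
condition $\mathbf{C}$ of Section 2. It need not be invariant under rotations.

Our first result concerns the relaxation time. Suppose that
$t_{d}d\rightarrow\infty$ and that, for some $E_{d}\in\R$ and some $m_{\ast}$
in the upper half-plane $\C^{+}$,
\begin{equation}
\tfrac{1}{d}\tr\left(X(0)-E_{d}-t_{d}\zeta\right)^{-1}\longrightarrow m_{\ast}
\quad\text{in probability, for each }\zeta\in\C^{+}. \label{R}
\end{equation}
Then the points $d(\lambda_{i}(X(t_{d}))-E_{d})$ converge in law to the sine
process of the symmetry class, with density $\im m_{\ast}/\pi$ (Theorem
\ref{main}). Thus any diverging number of jumps of size one is enough. No rate
is required in (\ref{R}), and nothing is assumed on other scales or on the
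eigenvectors of $X(0)$. For every triplet, equilibrium can fail when $t_{d}d$
is bounded (Proposition \ref{sharp}). As a consequence of Theorem \ref{main},
if the spectral distribution of $X(t)$ converges at a fixed time $t>0$, sine
statistics hold wherever the limiting Stieltjes transform has a nonreal
boundary limit (Theorem \ref{fixed}).

Our second result describes the motion in equilibrium. Under the same
hypotheses, on the time scale $1/d$, the local spectrum converges in
finite-dimensional distributions to a stationary Markov process (Theorem
\ref{dynamics}). This process is built from the transitions of the bead chain
of Najnudel and Vir\'{a}g \cite{NV} in the way that a L\'{e}vy process is built
from its jumps. The bead chain itself is known to be the limit of the minors
of Wigner and Wishart matrices \cite{Hu}, \cite{BDA}.

Bulk universality is known for sample covariance matrices with independent
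entries, see for instance \cite{PY}, and for sums of regular matrices in
generic position \cite{CL}. There the random part has rank of order $d$. As
far as we know, universality has not been obtained before for perturbations of
arbitrarily slowly growing rank, nor for the real Dyson--Brownian motion with
$td\rightarrow\infty$ arbitrarily slowly. On the other hand, \cite{LSY} gives
rates and convergence of correlation functions, which we do not, and its
hypotheses are not comparable with (\ref{R}).

The paper is organized as follows. Section 2 introduces the processes and an
It\^{o} formula for their resolvents. Section 3 proves a local law down to a
bounded number of spacings, and shows that the coordinates of a new jump along
the local eigenvectors are asymptotically Gaussian. We use the method of
characteristics, as in \cite{HL}, \cite{SW} and, for dependent sample
covariance matrices, \cite{MM}. Section 4 treats bounded microscopic times in
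the framework of random Herglotz functions of \cite{AW}. Section 5 contains
the main theorems. Its key step reduces the local spectrum to that of a matrix
of size comparable to $td$, in the spirit of the mean field reduction of
\cite{BEYY}. For Gaussian directions, we pair eigenvalues on the two sides of
$E_{d}$ and find that this small matrix has an \emph{exact} Gaussian component
of order one, even when $\sigma=0$. The theorem of \cite{LSY} is then applied
to the small matrix.

Limits are taken as $d\rightarrow\infty$ unless otherwise stated, and the
index $d$ is usually omitted. The symbol $\Rightarrow$ denotes convergence in
law.

\section{Preliminaries on Hermitian L\'{e}vy processes}

Let $\F=\R$ if $\beta=1$ and $\F=\C$ if $\beta=2$. Let $\mathbb{H}_{d}$ be the
space of self-adjoint $d\times d$ matrices over $\F$. We write $\Vert\cdot\Vert$
for the Frobenius norm of a matrix or a tensor, $\Vert\cdot\Vert_{\mathrm{op}}$
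for the operator norm, and $\Vert\cdot\Vert_{p}$ for the $L^{p}$ norm of a
random variable. For $B\in\mathbb{H}_{d}$ with eigenvalues
$\lambda_{1}(B)\geq\cdots\geq\lambda_{d}(B)$ we put
\[
\xi_{B}=\sum_{i}\delta_{\lambda_{i}(B)},\qquad s_{B}(z)=\tr(B-z)^{-1},\qquad
\Pi_{K}(B)=1_{[-K,K]}(B).
\]
The trace is not normalized.

\subsection{The jumps and the L\'{e}vy--It\^{o} decomposition}

Let $x$ have law $\pi_{d}$ on $\F^{d}\simeq\R^{\beta d}$. We say that
$(\pi_{d})$ satisfies \emph{condition} $\mathbf{C}$ if the real vector $x$ is
centered, has covariance $\beta^{-1}\I$ and moments of all orders, and its
cumulant tensors $\kappa_{p}$, $p\geq3$, satisfy
\begin{equation}
|\langle\kappa_{p},U\otimes V\rangle|\leq c_{p}\Vert U\Vert\Vert V\Vert
\label{C}
\end{equation}
whenever $U$ has order one or two and $V$ has the complementary order. The
constants $c_{p}$ do not depend on $d$. In particular $\E xx^{\ast}=\I$. We
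write $\kappa_{p}(v)=\langle\kappa_{p},v^{\otimes p}\rangle$ for the $p$th
cumulant of $\re v^{\ast}x$. A different condition on cumulant tensors is used
for local laws in \cite{FMPW}.

\begin{example}
(a) Suppose that the real coordinates of $x$ are independent and normalized as
above, with each moment bounded uniformly. Then $\kappa_{p}$ is diagonal and
(\ref{C}) holds. This includes the standard Gaussian vector of $\F^{d}$.

(b) Suppose that $x$ is normalized as above and satisfies a Poincar\'{e}
inequality with a constant independent of $d$. Define the Appell polynomials
by $e^{\langle\theta,x\rangle}/\E e^{\langle\theta,x\rangle}
=\sum_{k}\langle P_{k}(x),\theta^{\otimes k}\rangle/k!$. For symmetric $V$ and
$k\geq1$, the function $f=\langle P_{k},V\rangle$ is centered and
$\partial_{i}f=k\langle P_{k-1},V(e_{i},\cdot)\rangle$. By induction
$\Vert f\Vert_{2}\leq C_{k}\Vert V\Vert$. Differentiation of the generating
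function gives $\E[\langle u,x\rangle f]=\langle\kappa_{k+1},u\otimes V\rangle$,
so the operators $K_{k}:u\mapsto\kappa_{k+1}(u,\cdot)$ are bounded. It also
gives
\[
\mathrm{Cov}(\langle U,x\otimes x\rangle,f)=\langle\kappa_{k+2},U\otimes V\rangle
+\sum_{i=1}^{k-1}\binom{k}{i}\langle(K_{i}\otimes K_{k-i})U,V\rangle,
\]
and (\ref{C}) follows. This covers the uniform law on the sphere of radius
$\sqrt{d}$. By the recent solution of the Kannan--Lov\'{a}sz--Simonovits
conjecture \cite{BKL}, it also covers all isotropic log-concave laws.
\end{example}

Condition $\mathbf{C}$ is assumed throughout the paper.

\begin{lemma}
\label{mom}For every complex vector $q$, complex matrix $B$ and $p\geq2$,
\[
\Vert q^{\ast}x\Vert_{p}\leq C_{p}|q|,\qquad
\Vert x^{\ast}Bx-\tr B\Vert_{p}\leq C_{p}\Vert B\Vert.
\]
\end{lemma}

\begin{proof}
The first bound follows from $|\kappa_{p}(v)|\leq c_{p}|v|^{p}$. For the second
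it suffices to consider a real quadratic form with matrix $U$, and even $p$.
Its $p$th central moment is a sum over those partitions of the $2p$ indices of
$p$ copies of $U$ in which each block meets at least two copies. Each term is
the contraction of $U^{\otimes p}$ with one cumulant tensor per block.

Regard the tensor of a block as an operator from its one or two indices in the
first copy that it meets to its other indices. By (\ref{C}) this operator is
bounded. Now perform the contraction from the first copy to the last. Each
step is a partial contraction with $U$, which multiplies the Frobenius norm by
at most $\Vert U\Vert$, followed by at most two of these operators. Hence each
term is at most $C_{p}\Vert U\Vert^{p}$.
\end{proof}

Fix a triplet $(\sigma^{2},\nu,\gamma)$, where $\nu$ is a measure on
$\R\backslash\{0\}$ with $\int\hat{r}^{2}\nu(\dd r)<\infty$ and
$\hat{r}=|r|\wedge1$. Let $W$ be the Brownian motion in $\mathbb{H}_{d}$ with
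$\E(\tr\Theta W(\tau))^{2}=(2/\beta)\tau\tr\Theta^{2}$. Let $J$ be an
independent Poisson random measure with intensity
$\dd\tau\,\nu(\dd r)\pi_{d}(\dd x)$, and let $\widetilde{J}$ be the compensated
measure. The process in (\ref{X}) is
\begin{equation}
L(\tau)=\gamma\tau\I+\sigma W(\tau)
+\int_{0}^{\tau}\!\!\int_{|r|\leq1}rxx^{\ast}\,\dd\widetilde{J}
+\int_{0}^{\tau}\!\!\int_{|r|>1}rxx^{\ast}\,\dd J, \label{L}
\end{equation}
and $X(0)\in\mathbb{H}_{d}$ is independent of $L$. We call $L$
\emph{nondegenerate} if $(\sigma,\nu)\neq(0,0)$. For $w\in\C^{+}$ let
\[
\varphi_{r}(w)=\frac{r}{1+rw},\qquad
\Phi(w)=\gamma-\sigma^{2}w+\int\left(\varphi_{r}(w)-r1_{\{|r|\leq1\}}\right)\nu(\dd r).
\]
We have $|\varphi_{r}(w)|\leq1/\im w$, and $|\varphi_{r}(w)|\leq C\hat{r}$ on
compact subsets of $\C^{+}$. The function $\Phi$ is analytic, and
$\im\Phi(w)=-\im w\,(\sigma^{2}+\int|\varphi_{r}(w)|^{2}\nu(\dd r))$ is
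negative when $L$ is nondegenerate.

\subsection{Stieltjes transforms and regular matrices}

Let $\mathcal{H}$ be the space of analytic functions on $\C^{+}$ with
nonnegative imaginary part, under locally uniform convergence. We recall that
the sets $\{s\in\mathcal{H}:|s(z_{0})|\leq R\}$ are compact. The measure in the
Nevanlinna representation of $s$ depends continuously on $s$ for the vague
topology, and for $s_{B}$ it is $\xi_{B}$.

Fix $m_{\ast}\in\C^{+}$ and put $\rho=\im m_{\ast}/\pi$. We denote by
$\Sine(\rho)$ the bulk limit of the GOE $(\beta=1)$ or GUE $(\beta=2)$, scaled
to have density $\rho$; see \cite{AGZ}. Point processes are always considered
in the vague topology.

Let $n=n_{d}\rightarrow\infty$. A sequence $A=A_{d}$ in $\mathbb{H}_{d}$ is
\emph{regular on the scale} $n$ if $s_{A}(n\zeta)\rightarrow m_{\ast}$ in
probability for each $\zeta\in\C^{+}$. Thus (\ref{R}) says that
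$d(X(0)-E_{d})$ is regular on the scale $t_{d}d$. We shall often reduce to
deterministic $A$, by passing to almost surely convergent subsequences and
conditioning. The convergence is then locally uniform in $\zeta$, and
\begin{equation}
\frac{1}{n}\xi_{A/n}(\dd u)\rightarrow\rho\,\dd u\ \text{ vaguely},\qquad
\frac{\xi_{A/n}(\dd u)}{n(1+u^{2})}\rightarrow\frac{\rho\,\dd u}{1+u^{2}}\ \text{ weakly}.
\label{vague}
\end{equation}
The second statement holds because the total masses $\im s_{A}(\ii n)$ tend to
$\pi\rho$.

\subsection{The It\^{o} formula for the resolvent}

Let $G=(B-z)^{-1}$, $y=\im z>0$, $F=\tr G$ and $h=x^{\ast}Gx$. A prime denotes
the derivative in $z$. The identity $G^{\ast}G=GG^{\ast}=\im G/y$ and Lemma
\ref{mom} give, for $k\geq1$,
\begin{gather}
|\tr G^{k+1}|\leq\frac{\im F}{y^{k}},\qquad
|x^{\ast}G^{k+1}x|\leq\frac{\im h}{y^{k}},\qquad
\Vert G^{k}\Vert^{2}\leq\frac{\im F}{y^{2k-1}},\label{ward}\\
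\Vert h-F\Vert_{p}+y\Vert h^{\prime}-F^{\prime}\Vert_{p}\leq C_{p}(\im F/y)^{1/2}.
\label{conc}
\end{gather}
A jump $rxx^{\ast}$ changes $G$ by $-\varphi_{r}(h)Gxx^{\ast}G$, and therefore
changes $F$ by $\Delta=-\varphi_{r}(h)h^{\prime}$. Call the jump \emph{tame} if
$|\varphi_{r}(F)(h-F)|\leq1/2$. In that case
$|\varphi_{r}(h)|\leq2|\varphi_{r}(F)|$. Put $\chi=|\varphi_{r}(h)|\im h$.
Considering tame jumps and the others separately, we obtain for every jump
\begin{equation}
|\Delta|\leq\frac{\chi}{y},\qquad|\Delta^{\prime}|\leq\frac{3\chi}{y^{2}},\qquad
\chi\leq\min\left\{1,\ 2|\varphi_{r}(F)|(\im h+|h-F|)\right\}. \label{jump}
\end{equation}

Now let $z_{\tau}$ be a smooth path in $\C^{+}$, and put
$y_{\tau}=\im z_{\tau}$ and $G_{\tau}=(A+L(\tau)-z_{\tau})^{-1}$. We have
$\dd W\,G\,\dd W=(F\I+1_{\{\beta=1\}}G)\dd\tau$. By It\^{o}'s formula, the
drift of $G_{\tau}$ is
\begin{equation}
G\Big[(\dot{z}-\Phi(F))\I+\sigma^{2}1_{\{\beta=1\}}G
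+\int\E_{x}\big[(\varphi_{r}(F)-\varphi_{r}(h))xx^{\ast}\big]\nu(\dd r)\Big]G,
\label{drift}
\end{equation}
where $\E_{x}$ is integration against $\pi_{d}$. Its martingale part has
differential $-\sigma G\,\dd W\,G-\int\varphi_{r}(h)Gxx^{\ast}G\,\dd\widetilde{J}$.
We take the trace, use
$\varphi_{r}(F)-\varphi_{r}(h)=\varphi_{r}(F)\varphi_{r}(h)(h-F)$, and
differentiate in $z$. This gives
\begin{align}
\dd F&=(\dot{z}-\Phi(F))F^{\prime}\dd\tau+e\,\dd\tau+\dd M,\label{ito1}\\
\dd F^{\prime}&=\left[(\dot{z}-\Phi(F))F^{\prime\prime}
-\Phi^{\prime}(F)(F^{\prime})^{2}\right]\dd\tau+e^{\prime}\dd\tau+\dd M^{\prime},
\label{ito2}
\end{align}
where $M$ and $M^{\prime}$ are local martingales with jumps $\Delta$ and
$\Delta^{\prime}$, and
\[
e=\sigma^{2}1_{\{\beta=1\}}\tr G^{3}-\int\varphi_{r}(F)\,\E_{x}[(h-F)\Delta]\,\nu(\dd r).
\]

\section{The spectrum on mesoscopic scales}

In this section $L$ is nondegenerate. Constants depend only on $m_{\ast}$, the
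triplet and the $c_{p}$.

\subsection{A local law}

Let $\mathcal{D}=\{w:|w-m_{\ast}|\leq\im m_{\ast}/2\}$. Given
$m\in\mathcal{D}$, $T\geq0$ and $z\in\C^{+}$ with $y=\im z$, we use the path
\begin{equation}
z_{\tau}=z-(T-\tau)\Phi(m),\qquad0\leq\tau\leq T. \label{char}
\end{equation}
Since $\dot{y}_{\tau}\leq-c$, for every $\alpha>0$ we have
\begin{equation}
\int_{0}^{\tau}y_{a}^{-1-\alpha}\dd a\leq C_{\alpha}y_{\tau}^{-\alpha}. \label{int}
\end{equation}
Put $Z_{\tau}=\int_{0}^{\tau}1_{\{F_{a-}\in\mathcal{D}\}}(e_{a}\dd a+\dd M_{a})$,
and define $Z^{\prime}$ in the same way from $e^{\prime}$ and $M^{\prime}$.

\begin{lemma}
\label{noise}For every $A\in\mathbb{H}_{d}$ and $y\geq C$, the event
\[
\Omega_{0}=\{|Z_{\tau}|\leq y_{\tau}^{-1/4}\text{ and }
|Z_{\tau}^{\prime}|\leq y_{\tau}^{-5/4}\text{ for all }\tau\leq T\}
\]
has probability at least $1-Cy^{-1/2}$.
\end{lemma}

\begin{proof}
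When $F\in\mathcal{D}$, the bounds (\ref{ward})--(\ref{jump}) give
$\E_{x}\chi^{2}\leq C\hat{r}^{2}$. Hence $|e|\leq Cy_{\tau}^{-3/2}$ and
$|e^{\prime}|\leq Cy_{\tau}^{-5/2}$, and the predictable quadratic variations
of $M$ and $M^{\prime}$ grow at rates at most $Cy_{\tau}^{-2}$ and
$Cy_{\tau}^{-4}$.

By (\ref{int}), the drift part of $Z_{\tau}$ is at most
$Cy_{\tau}^{-1/2}\leq y_{\tau}^{-1/4}/2$. The martingale
$\widetilde{M}=\int y_{a}^{1/4}1_{\{F_{a-}\in\mathcal{D}\}}\dd M_{a}$ has second
moment at most $Cy^{-1/2}$. By Doob's inequality,
$\sup|\widetilde{M}|\leq1/4$ outside an event of probability $Cy^{-1/2}$.
Integration by parts bounds the martingale part of $Z_{\tau}$ by
$2y_{\tau}^{-1/4}\sup|\widetilde{M}|$. The same argument with the weight
$y_{a}^{5/4}$ applies to $Z^{\prime}$.
\end{proof}

\begin{proposition}
\label{local}There are constants $y_{\ast}$, $C$ and $C_{p}$ with the following
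properties. Let $A$ be deterministic and regular on the scale $n$.

(a) Let $T=T_{d}\in[0,n]$ and $z=z_{d}$ satisfy $y=\im z\geq y_{\ast}$,
$|z|=O(n)$ and $n=O(T+y)$. For large $d$, with probability at least
$1-Cy^{-1/2}$,
\[
|s_{A+L(T)}(z)-m_{\ast}|\leq2y^{-1/4}+o(1).
\]

(b) Let $H=A+L(n)$ and $y_{\ast}\leq K\leq n$. For large $d$ there is an event
$\Omega_{K}$ of probability at least $1-CK^{-1/2}$ such that, for all
$q\in\F^{d}$ and $p\geq2$,
\[
\left\Vert1_{\Omega_{K}}|\Pi_{K}(H)q|^{2}\right\Vert_{p}
\leq C_{p}Kn\,q^{\ast}(A^{2}+n^{2})^{-1}q.
\]
\end{proposition}

\begin{proof}
(a) The points $(z-T\Phi(m))/n$, $m\in\mathcal{D}$, stay in a compact subset of
$\C^{+}$. By regularity and Brouwer's theorem there is
$m=m_{d}\rightarrow m_{\ast}$ with $m=s_{A}(z-T\Phi(m))$. Use this $m$ in
(\ref{char}). Then $F_{0}=m$. Also $y_{0}F_{0}^{\prime}\rightarrow0$, because
the limit of $s_{A}(n\,\cdot)$ is constant.

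Let $\varepsilon_{0}$ be a small constant and
\[
\tau_{1}=\inf\{\tau\leq T:|F_{\tau}-m|>2y_{\tau}^{-1/4}\text{ or }
|F_{\tau}^{\prime}|>\varepsilon_{0}/y_{\tau}\}.
\]
If $y_{\ast}$ is large, then before $\tau_{1}$ we have $F\in\mathcal{D}$,
$|\dot{z}-\Phi(F)|\leq Cy_{\tau}^{-1/4}$ and
$|F^{\prime\prime}|\leq Cy_{\tau}^{-2}$. On $\Omega_{0}$, formulas
(\ref{ito1}), (\ref{ito2}) and (\ref{int}) give for $\tau\leq\tau_{1}\wedge T$
\[
|F_{\tau}-m|\leq(1+C\varepsilon_{0})y_{\tau}^{-1/4},\qquad
y_{\tau}|F_{\tau}^{\prime}|\leq o(1)+C\varepsilon_{0}^{2}+Cy_{\ast}^{-1/4}.
\]
Choose $\varepsilon_{0}$ and then $y_{\ast}$ so that these bounds are strictly
better than those defining $\tau_{1}$. By right continuity, $\tau_{1}=\infty$
on $\Omega_{0}$. Taking $\tau=T$ proves (a).

(b) Take $T=n$ and $z=\ii K$. Let $\tau_{2}$ be the time of the first jump
that is not tame. By (\ref{conc}) with $p=4$, such jumps have rate at most
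$Cy_{\tau}^{-2}$ up to time $\tau_{1}$. Hence
$\Omega_{K}=\Omega_{0}\cap\{\tau_{2}>n\}$ has the required probability.

Put $f_{\tau}=\im q^{\ast}G_{\tau}q=y_{\tau}|G_{\tau}q|^{2}
=y_{\tau}|G_{\tau}^{\ast}q|^{2}$. We bound the drift of
$f_{\tau}^{p}1_{\{\tau<\tau_{2}\}}$ up to time $\tau_{1}$. Jumps that are not
tame send this process to zero and can be dropped. The first order term is
then given by (\ref{drift}) with $\varphi_{r}(h)1_{\mathrm{tame}}$ in place of
$\varphi_{r}(h)$. For every jump,
\[
|\varphi_{r}(F)-\varphi_{r}(h)1_{\mathrm{tame}}|\leq2|\varphi_{r}(F)|^{2}|h-F|.
\]
By Lemma \ref{mom} and (\ref{conc}), the first order term is therefore at most
$C_{p}f^{p}y_{\tau}^{-5/4}$. A tame jump of size $r$ changes $f$ by at most
$C_{p}\hat{r}f/y_{\tau}$ in $L^{p}(\pi_{d})$, and the continuous quadratic
variation of $f$ has rate at most $Cf^{2}/y_{\tau}^{2}$. So the remaining terms
are at most $C_{p}f^{p}y_{\tau}^{-2}$.

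It follows that
$f_{\tau}^{p}1_{\{\tau<\tau_{2}\}}\exp(-C_{p}\int_{0}^{\tau}y_{a}^{-5/4}\dd a)$,
stopped at $\tau_{1}$, is a nonnegative supermartingale. By (\ref{int}),
$\Vert1_{\Omega_{K}}f_{n}\Vert_{p}\leq C_{p}f_{0}$. Finally,
$\Pi_{K}(H)\leq2K\im(H-\ii K)^{-1}$ and
$\im(A-z_{0})^{-1}\leq Cn(A^{2}+n^{2})^{-1}$.
\end{proof}

Part (a) with $z=n\zeta$ shows that regularity on the scale $n$ is preserved
when one adds an independent process of the form (\ref{L}) at a time $T\leq n$.
For a degenerate process this is immediate. By (\ref{jump}), regularity is
also preserved under perturbations of bounded rank.

We call a sequence $B$ \emph{prepared} if $B=A+L(n)$, where $A$ is regular on
the scale $n$ and independent of $L$. A prepared sequence remains prepared
when we add an independent matrix of bounded rank, or an independent process
of the form (\ref{L}) at a fixed time, since these can be included in $A$. By
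(a), it is regular on every scale $k\rightarrow\infty$ with $k\leq n$, and
\begin{equation}
\limsup_{d\rightarrow\infty}\Prob\left(|s_{B}(\ii y)-m_{\ast}|>3y^{-1/4}\right)
\leq Cy^{-1/2},\qquad y\geq y_{\ast}. \label{tight}
\end{equation}

\subsection{The coordinates of a jump along the local eigenvectors}

The next lemma says that every direction in which $x$ is not nearly Gaussian
is correlated with one of polynomially many vectors.

\begin{lemma}
\label{net}For $p\geq3$ and $\varepsilon>0$ there are $C,\delta>0$ with the
following property. Each subspace $\mathcal{V}\subset\F^{d}$ of real dimension
$D$ contains a set $\mathcal{N}$ of at most $(2D)^{C}$ unit vectors such that
$|\kappa_{p}(v)|<\varepsilon$ whenever $v\in\mathcal{V}$, $|v|\leq1$ and
$|q^{\ast}v|<\delta$ for all $q\in\mathcal{N}$.
\end{lemma}

\begin{proof}
Restrict $\kappa_{p}$ to $\mathcal{V}\simeq\R^{D}$, which preserves (\ref{C}).
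For each multi-index $l$ of length $p-2$ let $B_{l}$ be the symmetric matrix
$\kappa_{p}(\cdot,\cdot,e_{l})$. By (\ref{C}) with $U$ of order one,
$\sum_{l}B_{l}^{2}\leq c_{p}^{2}\I$. Put $b(v)=(\langle v,B_{l}v\rangle)_{l}$.
For independent standard normal variables $g_{l}$, the bound for matrix
Gaussian series \cite[Thm. 4.1.1]{Tr} gives
\[
\E\sup_{|v|\leq1}\langle g,b(v)\rangle
\leq\E\Big\Vert\sum_{l}g_{l}B_{l}\Big\Vert_{\mathrm{op}}\leq c_{p}\sqrt{2\log2D}.
\]
By Sudakov's minoration \cite[Sec. 7.4]{Ve}, the set $\{b(v):|v|\leq1\}$ has an
$\varepsilon/4$-net with at most $(2D)^{C}$ points.

For each nonzero point $w$ of the net, the matrix $B_{w}=\sum_{l}w_{l}B_{l}/|w|$
has $\Vert B_{w}\Vert\leq c_{p}$, by (\ref{C}) with $U$ of order two. It has
therefore at most $16c_{p}^{2}/\varepsilon^{2}$ eigenvalues above
$\varepsilon/4$. Let $\mathcal{N}$ consist of corresponding orthonormal
eigenvectors, for all $w$.

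If $|\kappa_{p}(v)|\geq\varepsilon$, then $|b(v)|\geq\varepsilon$, and a point
$w$ of the net within $\varepsilon/4$ of $b(v)$ satisfies
$\langle v,B_{w}v\rangle\geq\varepsilon/2$. It follows that
$\langle q,v\rangle^{2}\geq\varepsilon^{3}/(64c_{p}^{3})$ for some
$q\in\mathcal{N}$.
\end{proof}

\begin{proposition}
\label{overlap}If $B$ is prepared, then for all $K>0$ and $p\geq3$,
\[
\sup\{|\kappa_{p}(v)|:v=\Pi_{K}(B)v,\ |v|\leq1\}\longrightarrow0
\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
We may take $A$ deterministic. The supremum increases with $K$, and
$\Prob(\Omega_{K}^{c})\leq CK^{-1/2}$. So it suffices to argue on $\Omega_{K}$
for each fixed $K\geq y_{\ast}$.

Let $P=\Pi_{n^{2}}(A)$. By (\ref{vague}), $P$ has rank $O(n^{3})$ and
$n\tr[(\I-P)(A^{2}+n^{2})^{-1}]\rightarrow0$. Summing Proposition
\ref{local}(b) over an orthonormal basis of $\ker P$, we find that
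$1_{\Omega_{K}}\Vert(\I-P)\Pi_{K}(B)\Vert\rightarrow0$ in probability.

Let $\mathcal{N}$ be the set of Lemma \ref{net} for the range of $P$. For every
$k\geq2$, Proposition \ref{local}(b) gives
\[
\Prob\Big(\Omega_{K},\ \max_{q\in\mathcal{N}}|\Pi_{K}(B)q|\geq\delta\Big)
\leq n^{C}\left(\frac{C_{k}K}{n\delta^{2}}\right)^{k},
\]
which tends to zero for $k>C$. On the rest of $\Omega_{K}$, each $v$ in the
supremum satisfies $|q^{\ast}Pv|=|q^{\ast}v|<\delta$ for all $q\in\mathcal{N}$.
Hence $|\kappa_{p}(v)|\leq\varepsilon+pc_{p}|v-Pv|$, and $\varepsilon$ is
arbitrary.
\end{proof}

\section{The dynamics over a bounded microscopic time}

If $B$ is prepared, then $s_{B}$ is tight in $\mathcal{H}$ by (\ref{tight}), and
each limit $s$ satisfies $s(\ii y)\rightarrow m_{\ast}$ in probability as
$y\rightarrow\infty$. Thus, almost surely, $s$ has no linear term and is of the
form
\begin{equation}
s(z)=a+\sum_{i}\left(\frac{1}{\lambda_{i}-z}-\frac{\lambda_{i}}{1+\lambda_{i}^{2}}\right),
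\qquad a\in\R,\quad0<\sum_{i}\frac{1}{1+\lambda_{i}^{2}}<\infty. \label{nev}
\end{equation}
For such a function, and independent standard Gaussian variables $g_{i}\in\F$,
define
\begin{equation}
h_{s}(z)=s(z)+\sum_{i}\frac{|g_{i}|^{2}-1}{\lambda_{i}-z},\qquad
\mathcal{T}_{r}s=s-\frac{rh_{s}^{\prime}}{1+rh_{s}}. \label{T}
\end{equation}
The series converges almost surely, locally uniformly on $\C^{+}$, and
$\im h_{s}>0$. When the $\lambda_{i}$ are distinct, the poles of
$\mathcal{T}_{r}s$ are the solutions of $h_{s}=-1/r$. This is a step of the
bead chain of \cite{NV}.

\begin{lemma}
\label{onejump}Let $B$ be prepared, and suppose that
$(\Xi_{d},s_{B})\Rightarrow(\Xi,s)$ for some random elements $\Xi_{d}$ of a
Polish space. Let $x$ be independent of $(\Xi_{d},B)$, with law $\pi_{d}$ or
standard Gaussian. Then
$(\Xi_{d},s_{B},s_{B+rxx^{\ast}})\Rightarrow(\Xi,s,\mathcal{T}_{r}s)$, where the
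$g_{i}$ are independent of $(\Xi,s)$.
\end{lemma}

\begin{proof}
By Skorokhod's representation we may assume that $B$ is deterministic, that
$s_{B}\rightarrow s$ with $s$ as in (\ref{nev}), and that the suprema in
Proposition \ref{overlap} tend to zero. Choose $K$ such that $\pm K$ are not
poles of $s$. The finitely many eigenvalues of $B$ in $[-K,K]$ converge to the
poles of $s$ there. Let $v_{i}$ be their orthonormal eigenvectors. By the method
of moments and the Cram\'{e}r--Wold device,
$(v_{i}^{\ast}x)_{i}\Rightarrow(g_{i})_{i}$. Moreover
\[
h(z)=x^{\ast}(B-z)^{-1}x=s_{B}(z)
+\sum_{|\lambda_{i}(B)|\leq K}\frac{|v_{i}^{\ast}x|^{2}-1}{\lambda_{i}(B)-z}+R_{K}(z),
\]
where $\E|R_{K}(z)|^{2}\leq C\sum_{|\lambda_{i}(B)|>K}|\lambda_{i}(B)-z|^{-2}$
by Lemma \ref{mom}. Since $\im s_{B}(z)\rightarrow\im s(z)$, the last sum tends
to $\sum_{|\lambda_{i}|>K}|\lambda_{i}-z|^{-2}$, which vanishes as
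$K\rightarrow\infty$. So $h\Rightarrow h_{s}$ in finite-dimensional
distributions, and hence in $\mathcal{H}$. It remains to use
$s_{B+rxx^{\ast}}=s_{B}-\varphi_{r}(h)h^{\prime}$.
\end{proof}

For $0<\delta<1$ put $\gamma_{\delta}=\gamma-\int_{\delta<|r|\leq1}r\nu(\dd r)$.
Let $\mathcal{K}_{\tau}^{\delta}$ be the transition operator of the following
evolution of $s$:

(i) between jumps, $s$ moves by the translations $s\mapsto s(\cdot-\gamma_{\delta}\tau)$;

(ii) at rate $\nu(\dd r)1_{\{|r|>\delta\}}$, it jumps to $\mathcal{T}_{r}s$;

(iii) at rate $\sigma^{2}/\delta^{2}$, it jumps to $(\mathcal{T}_{\delta}s)(\cdot+\delta)$.

\noindent New Gaussian variables are used at each jump. A \emph{test function}
is a map $\Psi(s)=\psi(s(z_{1}),\ldots,s(z_{k}))$, where $\psi$ is smooth with
compact support in $\C^{k}$.

\begin{proposition}
\label{micro}Let $B$ be prepared, with $s_{B}\Rightarrow s$. Let
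$\widetilde{L}$ be an independent process of the form (\ref{L}) with triplet
$(\sigma^{2},\nu,\gamma)$, whose directions have law $\pi_{d}$ or are standard
Gaussian. Then $(s_{B+\widetilde{L}(\tau)})_{\tau\geq0}$ converges in
finite-dimensional distributions to a Markov process $(s_{\tau})_{\tau\geq0}$
with $s_{0}=s$. For every test function,
\begin{equation}
\E[\Psi(s_{a+\tau})\mid s_{b},\,b\leq a]
=\lim_{\delta\rightarrow0}\mathcal{K}_{\tau}^{\delta}\Psi(s_{a})\quad\text{in }L^{1}.
\label{K}
\end{equation}
In particular the limit is the same for the two laws of the directions.
\end{proposition}

\begin{proof}
Let $L^{\delta}$ be the L\'{e}vy process with drift $\gamma_{\delta}\I$, with
the jumps of $\widetilde{L}$ of size $|r|>\delta$, and with further jumps
$\delta Y$ at rate $\sigma^{2}/\delta^{2}$. Here $Y=gg^{\ast}-\I$ for a
standard Gaussian vector $g$. Put $U(B)=\Psi(s_{B})$. We first show that
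\begin{equation}
\lim_{\delta\rightarrow0}\ \sup_{d}\sup_{B\in\mathbb{H}_{d}}
\big|\E U(B+\widetilde{L}(\tau))-\E U(B+L^{\delta}(\tau))\big|=0. \label{lind}
\end{equation}
Convolution semigroups commute, so the difference is at most $\tau$ times the
supremum of the difference of the generators applied to $U$. The matrix $Y$ is
centered and has the covariance of $W(1)$. Hence the difference of the
generators is
\begin{align*}
&\int_{|r|\leq\delta}\E\left[U(B+rxx^{\ast})-U(B)-rDU(B)(xx^{\ast})\right]\nu(\dd r)\\
&\quad-\frac{\sigma^{2}}{\delta^{2}}\E\Big[U(B+\delta Y)-U(B)-\delta DU(B)(Y)
-\frac{\delta^{2}}{2}D^{2}U(B)(Y,Y)\Big].
\end{align*}
For $c\in\{0,1\}$ we have
\begin{equation}
s_{B+u(xx^{\ast}-c\I)}(z)=s_{B}(z+cu)-\varphi_{u}(h(z+cu))\,h^{\prime}(z+cu),
\label{path}
\end{equation}
and the last term has modulus at most $1/\im z$. By compactness in
$\mathcal{H}$, there is $R$ depending only on $\Psi$ such that both lines above
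vanish unless $\max_{j}|s_{B}(z_{j})|\leq R$.

In that case let $h_{\max}$ be the supremum of $|h|$ on the discs
$|w-z_{j}|\leq\im z_{j}/2$. It is at most $C\max_{j}|h(z_{j})|$, so all its
moments are bounded uniformly in $B$ and $d$. For small $\delta$, on the event
$\delta h_{\max}\leq1/2$, the first three derivatives of (\ref{path}) in
$u\in[-\delta,\delta]$ are bounded by a fixed polynomial in $h_{\max}$. The
complementary event has probability $O(\delta^{p})$ for every $p$, and the
derivatives at $u=0$ always satisfy the polynomial bound. The same holds with
$|r|$ in place of $\delta$. Taylor's formula now bounds the two lines by
$C\int_{|r|\leq\delta}r^{2}\nu(\dd r)$ and $C\delta$. This proves (\ref{lind}).

Each $B+\widetilde{L}(a)$ is prepared, so the finite-dimensional distributions
are tight. Consider a subsequential limit. Let $\Theta$ be a bounded continuous
function of the values at finitely many times in $[0,a]$. Add to
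$B+\widetilde{L}(a)$ an independent copy of $L^{\delta}(\tau)$, and condition on
the times, types and sizes of its jumps. All the intermediate matrices are
prepared. Repeated use of Lemma \ref{onejump} gives
\[
\E[\Theta\,U(B+\widetilde{L}(a)+L^{\delta}(\tau))]\longrightarrow
\E[\Theta\,\mathcal{K}_{\tau}^{\delta}\Psi(s_{a})].
\]
By (\ref{lind}),
$|\E[\Theta\,(\Psi(s_{a+\tau})-\mathcal{K}_{\tau}^{\delta}\Psi(s_{a}))]|
\leq\varepsilon(\delta)\sup|\Theta|$, where $\varepsilon(\delta)\rightarrow0$
does not depend on $\Theta$. This is (\ref{K}). It gives the Markov property,
and it determines the finite-dimensional distributions recursively from the
law of $s$.
\end{proof}

\section{Relaxation to local equilibrium}

\subsection{Two auxiliary lemmas}

Let $\Gamma_{N}$ be an $N\times N$ GOE or GUE matrix whose off-diagonal entries
have variance $1/N$. For $V\in\mathbb{H}_{N}$ put $m_{V}=s_{V}/N$. The free
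convolution of the spectral distribution of $V$ with the semicircle law of
variance $u$ has a continuous density. Its Stieltjes transform $m_{u}(z)$ is the
unique solution in $\C^{+}$ of $m=m_{V}(z+um)$; see \cite{Bi}.

We use the following result \cite[Thm. 2.2 and the remark after it]{LSY}. Let
$\delta>0$, $N^{\delta-1}\leq\eta_{0}\leq N^{-\delta}$, $\eta_{1}\leq N^{-\delta}$
and $N^{\delta}\eta_{0}\leq u\leq N^{-\delta}\eta_{1}^{2}$. Suppose that $V$ is
deterministic, that $\Vert V\Vert_{\mathrm{op}}\leq N^{C}$, and that
\begin{equation}
c\leq\im m_{V}(z)\leq C\quad\text{for }|\re z|\leq\eta_{1},\ \eta_{0}\leq\im z\leq10.
\label{LSY}
\end{equation}
Rescale the eigenvalues of $V+\sqrt{u}\,\Gamma_{N}$ by $N\im m_{u}(\ii0)/\pi$.
Then their correlation functions converge vaguely to those of $\Sine(1)$. This
implies convergence in law, since the sine process is determined by its
correlation functions.

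We write $\lambda_{j}^{+}(B)=\max\{\lambda_{j}(B),0\}$, with the value $0$ if
$j$ exceeds the size of $B$. Thus $\lambda_{j}^{+}(B^{-1})$ is the reciprocal of
the $j$th smallest positive eigenvalue of $B$.

\begin{lemma}
\label{deformed}Fix $u>0$. There are $\alpha\in(0,1)$ and uniformly bounded
measurable functions $\varrho\geq0$ on the spaces $\mathbb{H}_{N}$ with the
following property. Let $V\in\mathbb{H}_{N}$ be any deterministic sequence with
$\varrho(V)\rightarrow\rho^{\prime}$ as $N\rightarrow\infty$, and let
$S=N(V+\sqrt{u}\,\Gamma_{N})$.

(a) If $k$ is comparable to $N^{\alpha}$, then
$k\lambda_{k}^{+}(S^{-1})\rightarrow\rho^{\prime}$ in probability.

(b) If $\rho^{\prime}>0$, then $\xi_{S}\Rightarrow\Sine(\rho^{\prime})$.
\end{lemma}

\begin{proof}
We first truncate. Let $\bar{V}$ be obtained by cutting the eigenvalues of $V$
off at $\pm N^{10}$. Put $Y=\sqrt{u}\,\Gamma_{N}$, and let
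$G_{0},\bar{G}_{0},G,\bar{G}$ be the resolvents of $V,\bar{V},V+Y,\bar{V}+Y$.
Then
\[
G-\bar{G}=(\I-GY)(G_{0}-\bar{G}_{0})(\I-Y\bar{G}).
\]
With probability tending to one, this is $O(N^{-8})$ in operator norm for
$|z|\leq1$ and $\im z\geq1/N$. In particular the Cayley transform of $S$ changes
by $O(N^{-9})$, so $\tr f(S)$ changes by $o(1)$ for $f\in C_{c}^{\infty}(\R)$.
We may therefore assume $V=\bar{V}$ in both parts. Define
$\varrho(V)=\im m_{u}(\ii0)/\pi$ for the truncated matrix.

Next we recall a regularity bound from \cite{Bi}. For $v>0$, let
$\langle\cdot\rangle$ be the average over the eigenvalues $\lambda$ of $V$, and
let $w=(\lambda-z-vm_{v}(z))^{-1}$. The imaginary part of the equation for
$m_{v}$ gives $v\langle|w|^{2}\rangle<1$. Hence $|m_{v}|\leq v^{-1/2}$ and
$\re(1-v\langle w^{2}\rangle)\geq2v(\im m_{v})^{2}$. Since
$m_{v}^{\prime}=\langle w^{2}\rangle/(1-v\langle w^{2}\rangle)$, it follows that
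\begin{equation}
(\im m_{v})^{3}\text{ is Lipschitz on }\C^{+}\text{ with constant }3/(2v^{2}).
\label{holder}
\end{equation}

Now let $v\in[u/2,u]$, $\eta=\im z\leq10$ and $\mu(z)=m_{V+\sqrt{v}\Gamma_{N}}(z)$.
The Gaussian Poincar\'{e} inequality gives
$\Vert\mu-\E\mu\Vert_{2}\leq C/(N\eta^{2})$. For the resolvent $G$ of
$V+\sqrt{v}\,\Gamma_{N}$, Gaussian integration by parts gives
\[
(V-z-v\E\mu)\,\E G=\I+v\E[(\mu-\E\mu)G]+1_{\{\beta=1\}}\tfrac{v}{N}\E G^{2}.
\]
So $D=\E\mu-m_{V}(z+v\E\mu)$ satisfies $|D|\leq C/(N\eta^{4})$. Put $a=1/100$.
For $\eta\geq N^{-a}$, uniqueness gives $\E\mu-D=m_{v}(z+vD)$, whence
$\E|\mu(z)-m_{v}(z)|\leq C/(N\eta^{6})$. Using a grid of mesh $N^{-3a}$, we obtain
\begin{equation}
\sup\{|\mu(z)-m_{v}(z)|:|\re z|\leq1,\ N^{-a}\leq\im z\leq10\}\rightarrow0
\quad\text{in probability}. \label{meso}
\end{equation}
Take $\alpha=1-a/2$. By (\ref{holder}) and (\ref{meso}),
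$\im s_{S}(k\zeta)\rightarrow\pi\rho^{\prime}$ for each $\zeta\in\C^{+}$. Thus
$k^{-1}\xi_{S/k}$ tends vaguely to $\rho^{\prime}$ times Lebesgue measure, which
proves (a).

For (b), take $\eta_{0}=N^{-a}$, $\eta_{1}=N^{-a/12}$, $u_{1}=N^{-a/3}$ and
$v=u-u_{1}$. Write $S/N=V_{1}+\sqrt{u_{1}}\,\Gamma_{N}$ in law, where $V_{1}$ is
an independent copy of $V+\sqrt{v}\,\Gamma_{N}$. The identity
$m_{u}(z)=m_{v}(z+u_{1}m_{u}(z))$ and (\ref{holder}) show that
$\im m_{v}(z_{N})\rightarrow\pi\rho^{\prime}$ whenever $z_{N}\rightarrow0$. Also
$\eta\im m_{v}(E+\ii\eta)$ increases with $\eta$. By (\ref{holder}) and
(\ref{meso}), $V_{1}$ satisfies (\ref{LSY}) and the norm bound with probability
tending to one.

It remains to identify the density. Let $\widehat{m}$ be the Stieltjes
transform of the free convolution for $V_{1}$ and $u_{1}$. We have
$\widehat{m}(\ii\eta_{0})=m_{V_{1}}(\ii\eta_{0}+u_{1}\widehat{m}(\ii\eta_{0}))$
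and $|u_{1}\widehat{m}|\leq\sqrt{u_{1}}$. Hence
$\im\widehat{m}(\ii\eta_{0})\rightarrow\pi\rho^{\prime}$ by (\ref{meso}). Since
$\eta_{0}/u_{1}^{2}\rightarrow0$, (\ref{holder}) gives
$\im\widehat{m}(\ii0)\rightarrow\pi\rho^{\prime}$. The theorem of \cite{LSY},
applied conditionally on $V_{1}$, proves (b).
\end{proof}

\begin{lemma}
\label{compress}Let $H\in\mathbb{H}_{d}$ be invertible, let $P$ be an
orthogonal projection, and let $K>0$ and $0<\theta<1$. Put $\Pi=\Pi_{K}(H)$ and
$\ell=\lfloor\theta^{-1}\tr\Pi(\I-P)\rfloor$. Then for all $j\geq1$,
\[
(1-\theta)\lambda_{j+\ell}^{+}(H^{-1})-2/K\leq\lambda_{j}^{+}(PH^{-1}P)
\leq\lambda_{j}^{+}(H^{-1}).
\]
\end{lemma}

\begin{proof}
The upper bound is Cauchy's interlacing theorem. Put $B=\Pi H^{-1}$. Since
$\Vert H^{-1}-B\Vert_{\mathrm{op}}\leq1/K$, it suffices to prove
$\lambda_{j}^{+}(PBP)\geq(1-\theta)\lambda$ when
$\lambda=\lambda_{j+\ell}^{+}(B)>0$.

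The spectral subspace of $\Pi P\Pi$ for $[1-\theta,1]$ has codimension at most
$\ell$ in the range of $\Pi$. It therefore meets the span of the top $j+\ell$
eigenvectors of $B$ in a space of dimension at least $j$. For $v$ in this space
put $w=P(\Pi P\Pi)^{-1}v$, the inverse being taken on that spectral subspace.
Then $\Pi w=v$ and $(1-\theta)|w|^{2}\leq|v|^{2}$. Thus
$w^{\ast}PBPw=v^{\ast}Bv\geq(1-\theta)\lambda|w|^{2}$, and the minimax principle
applies.
\end{proof}

\subsection{Gaussian directions}

\begin{proposition}
\label{gauss}Let $L$ be nondegenerate, with standard Gaussian directions. Let
$A$ be independent of $L$ and regular on the scale $n$. Then
$\xi_{A+L(n)}\Rightarrow\Sine(\rho)$.
\end{proposition}

\begin{proof}
Any independent component of $L(n)$ of the form (\ref{L}) can be included in
$A$, since it preserves regularity. So we may assume one of two cases. Either
$L=\sigma W$, or $L$ is a compound Poisson process with $\nu\neq0$ carried by a
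compact subset of $\R\backslash\{0\}$. We may also assume that
$A=\mathrm{diag}(a_{i})$ is deterministic and, after a change of operator norm
at most $1/d$, invertible. Put $H=A+L(n)$. Fix a small $\theta>0$ and let
$\varepsilon=\theta^{4}$. All the matrices inverted below are almost surely
invertible on the events considered.

We shall construct a spectral projection $P$ of $A$ and, with probability
tending to one, an $N\times N$ matrix $S$ with three properties:

(i) the range of $P$ contains all the eigenvectors of $A$ with
$\varepsilon n<|a_{i}|\leq n/\varepsilon$;

(ii) $|\lambda_{j}^{+}(\pm S^{-1})-\lambda_{j}^{+}(\pm PH^{-1}P)|\leq1/(\varepsilon n)$
for all $j$;

(iii) $N/n$ tends in probability to a positive constant, and
$S=N(V+\sqrt{u}\,\Gamma_{N})$. Here $u>0$ does not depend on $d$, and
$\Gamma_{N}$ is independent of $V$ given $N$.

\emph{The Brownian case.} Let $P=\Pi_{n/\varepsilon}(A)$. Its rank $N$ is
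asymptotic to $2\rho n/\varepsilon$ by (\ref{vague}). In the block decomposition
defined by $P$, put $S=H_{11}-H_{12}H_{22}^{-1}H_{21}$. Then $S^{-1}$ is the
compression of $H^{-1}$ to the range of $P$. The summand $\sigma W_{11}(n)$ of
$S$ is independent of the others and has the law of
$N\sqrt{\sigma^{2}n/N}\,\Gamma_{N}$. This gives (iii) for any fixed
$u<\sigma^{2}\varepsilon/(2\rho)$.

\emph{The compound Poisson case.} Let $N$ be the number of jumps, so that
$N/n\rightarrow\nu(\R)$. Condition on $N$ and on the diagonal matrix $R$ of their
sizes. Then $H=A+YRY^{\ast}$, where $Y$ is a $d\times N$ standard Gaussian
matrix with rows $g_{i}^{\ast}$. Let $P$ project on the coordinates with
$\varepsilon n<|a_{i}|\leq n/\varepsilon$, and put
\[
\Lambda=R^{-1}+\sum_{i}\frac{g_{i}g_{i}^{\ast}}{a_{i}},\qquad
Q=Y^{\ast}PA^{-2}Y,\qquad S=-Q^{-1/2}\Lambda Q^{-1/2}.
\]
Woodbury's identity gives
\[
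PH^{-1}P=PA^{-1}-(PA^{-1}Y)\Lambda^{-1}(PA^{-1}Y)^{\ast}.
\]
The first term has operator norm at most $1/(\varepsilon n)$. The second, with
its sign, has the same nonzero eigenvalues as $S^{-1}$. This proves (ii).

We now find the Gaussian component. If $\varepsilon$ is small, (\ref{vague})
provides $2N$ disjoint pairs of indices $(i,j)$ such that $a_{i}$ and $-a_{j}$
lie in $(n/\varepsilon,2n/\varepsilon]$. These rows do not enter $Q$. For each
pair put $b=1/a_{i}$, $c=-1/a_{j}$ and
\[
v=\frac{\sqrt{b}\,g_{i}+\sqrt{c}\,g_{j}}{\sqrt{b+c}},\qquad
w=\frac{\sqrt{c}\,g_{i}-\sqrt{b}\,g_{j}}{\sqrt{b+c}}.
\]
These are independent standard Gaussian vectors of $\F^{N}$, and
\begin{equation}
b\,g_{i}g_{i}^{\ast}-c\,g_{j}g_{j}^{\ast}=(b-c)vv^{\ast}+\sqrt{bc}\,(vw^{\ast}+wv^{\ast}).
\label{pair}
\end{equation}
The right side is affine in $w$. Let $U_{1}$ and $U_{2}$ be the $N\times2N$
matrices with columns $\sqrt{bc}\,v$ and $w$. Then
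$\Lambda=\Lambda_{0}+U_{1}U_{2}^{\ast}+U_{2}U_{1}^{\ast}$, where $U_{2}$ is standard
Gaussian and independent of $(\Lambda_{0},U_{1},Q)$.

For small $\varepsilon$, the rank of $P$ lies between $2N$ and
$C_{\varepsilon}N$. The usual bounds on the extreme singular values of
rectangular Gaussian matrices \cite[Sec. 7.3]{Ve} show that, with probability
tending to one,
\[
0<Q\leq(C_{\varepsilon}/n)\I,\qquad U_{1}U_{1}^{\ast}\geq(c_{\varepsilon}/n)\I.
\]
Given $(\Lambda_{0},U_{1},Q)$, the matrix $-Q^{-1/2}U_{1}U_{2}^{\ast}Q^{-1/2}$ is
centered Gaussian, and circular if $\beta=2$. Its covariance is the Kronecker
product of $Q^{-1/2}U_{1}U_{1}^{\ast}Q^{-1/2}$ and the transpose of $Q^{-1}$. On
the above event it is at least $uN/2$ times the identity, for a constant
$u=u(\varepsilon)>0$. On an enlarged probability space, this matrix is
therefore $\sqrt{uN/2}\,Y_{0}$ plus a remainder, where $Y_{0}$ is an $N\times N$
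standard Gaussian matrix independent of the remainder and of
$(\Lambda_{0},U_{1},Q)$. Taking $\Gamma_{N}=(Y_{0}+Y_{0}^{\ast})/\sqrt{2N}$
proves (iii).

\emph{Comparison of $H$ and $S$.} In the rest of the proof $C$ does not depend
on $\theta$. Let $1/\theta\leq K\leq n$. By (i), (\ref{vague}) and Proposition
\ref{local}(b),
\[
\E\left[1_{\Omega_{K}}\tr\Pi_{K}(H)(\I-P)\right]\leq CK\varepsilon
\]
for large $d$. By Markov's inequality, the integer $\ell$ of Lemma
\ref{compress} satisfies
\begin{equation}
\Prob(\ell\geq\theta^{2}K)\leq C\theta^{1/2}. \label{ell}
\end{equation}

We use this on two scales. First take $k=\lceil n^{\alpha}\rceil$, with
$\alpha$ from Lemma \ref{deformed}, and $K=k/\theta$. Since $H$ is regular on
the scale $k$, we have $k\lambda_{\lceil ak\rceil}^{+}(H^{-1})\rightarrow\rho/a$
in probability for each $a>0$. By Lemma \ref{deformed}(a), applied
conditionally along subsequences,
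$k\lambda_{k}^{+}(S^{-1})-\varrho(V)\rightarrow0$ in probability. Lemma
\ref{compress} with $j=k$, together with (ii) and (\ref{ell}), gives
\[
\frac{1-\theta}{1+\theta}\,\rho-3\theta\leq\varrho(V)\leq\rho+\theta
\]
with probability at least $1-C\theta^{1/2}-o(1)$. By Lemma \ref{deformed}(b),
the law of $\xi_{S}$ therefore tends to $\Sine(\rho)$ when first
$d\rightarrow\infty$ and then $\theta\rightarrow0$.

Next take $K=1/\theta$. By (\ref{ell}), $\ell=0$ with probability at least
$1-C\theta^{1/2}$. In that case Lemma \ref{compress} for $\pm H$ and (ii) give,
for large $d$ and all $j$,
\[
(1-\theta)\lambda_{j}^{+}(\pm H^{-1})-3\theta\leq\lambda_{j}^{+}(\pm S^{-1})
\leq\lambda_{j}^{+}(\pm H^{-1})+\theta.
\]
The matrix $H$ does not depend on $\theta$. Letting $\theta\rightarrow0$, we see
that any fixed number of its eigenvalues nearest to $0$ on each side converge
jointly in law to the corresponding points of $\Sine(\rho)$. That process has
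no point at $0$ and has infinitely many on each side, so
$\xi_{H}\Rightarrow\Sine(\rho)$.
\end{proof}

\subsection{The time to equilibrium}

We can now prove the main theorem.

\begin{theorem}
\label{main}Let $\beta\in\{1,2\}$, and let $X$ be the process (\ref{X}),
(\ref{L}). Assume that the triplet is fixed, that $(\sigma,\nu)\neq(0,0)$, and
that the directions satisfy condition $\mathbf{C}$. If
$t_{d}d\rightarrow\infty$ and (\ref{R}) holds with $m_{\ast}\in\C^{+}$, then
\[
\sum_{i=1}^{d}\delta_{d(\lambda_{i}(X(t_{d}))-E_{d})}\Rightarrow\Sine(\im m_{\ast}/\pi).
\]
\end{theorem}

\begin{proof}
Put $n=t_{d}d$, $A=d(X(0)-E_{d})$ and $H=A+L(n)$. Let $\widetilde{L}$ be an
independent process with the same triplet and standard Gaussian directions.
Put
\[
B_{k}=A+L(n-k),\qquad H_{k}=B_{k}+\widetilde{L}(k).
\]
For fixed $k$ the sequence $B_{k}$ is prepared. By Proposition \ref{micro},
$s_{H}$ and $s_{H_{k}}$ have the same limit law along each subsequence on which
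$s_{B_{k}}$ converges in law. By tightness, the Prokhorov distance between the
laws of $\xi_{H}$ and $\xi_{H_{k}}$ tends to zero.

This remains true for some $k=k_{d}\rightarrow\infty$ with $k=o(n)$. For this
sequence $B_{k}$ is still prepared, and hence regular on the scale $k$.
Proposition \ref{gauss} gives $\xi_{H_{k}}\Rightarrow\Sine(\rho)$, and the same
limit holds for $\xi_{H}$.
\end{proof}

The condition on the time cannot be weakened for any triplet.

\begin{proposition}
\label{sharp}Let $L$ be as in Theorem \ref{main} and let $\tau_{0}<\infty$.
There are deterministic matrices $X(0)$ that satisfy (\ref{R}), with $E_{d}=0$
and $m_{\ast}=\ii\pi$, whenever $t_{d}\rightarrow0$ and
$t_{d}d\rightarrow\infty$, but for which the conclusion of Theorem \ref{main}
fails for every sequence of times in $[0,\tau_{0}/d]$.
\end{proposition}

\begin{proof}
Let $K$ be a large integer. Let $A=dX(0)$ have the eigenvalues $K(j+\frac12)$,
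$-\lfloor d/2K\rfloor\leq j<\lfloor d/2K\rfloor$, each with multiplicity $K$,
and let its other eigenvalues equal $d$. Riemann sums give (\ref{R}). For fixed
$z$ we have $s_{A}(z)\rightarrow\pi\tan(\pi z/K)$.

With a probability $c>0$ independent of $K$ and $d$, there is no jump with
$|r|>1/4$ up to time $\tau_{0}$. Condition on this event. At a given time
$\tau_{d}\leq\tau_{0}$ the drift is a bounded shift, which we include in $A$.
We are left with a process for which $\gamma=0$ and $\nu$ is carried by
$[-1/4,1/4]$.

Use (\ref{ito1}) with $z_{\tau}=\ii$, stopped when $|F|>2$. We have
$|F_{0}|\leq C/K$ for large $d$. Before the stopping time,
$|\varphi_{r}(F)|\leq2|r|$ and $|\Phi(F)|\leq C$. By
(\ref{ward})--(\ref{jump}), both the drift of $F$ and the rate of its
predictable quadratic variation are at most $C\im F$. For the stopped process,
Gronwall's lemma gives $\E\im F_{\tau}\leq C/K$, and then
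$\E|F_{\tau}|\leq CK^{-1/2}$, for $\tau\leq\tau_{0}$.

So, for large $K$, the rescaled spectrum lies with probability at least $c/2$
in the vaguely closed set
$\{\xi:\int(1+\lambda^{2})^{-1}\xi(\dd\lambda)\leq K^{-1/4}\}$. The probability
of this set under $\Sine(1)$ tends to zero as $K\rightarrow\infty$.
\end{proof}

At a fixed time, only the global limit of the spectrum is needed.

\begin{theorem}
\label{fixed}Let $L$ be as in Theorem \ref{main}, let $X(0)$ be independent of
$L$, and fix $t>0$. Suppose that $d^{-1}\xi_{X(t)}$ converges weakly in
probability to a nonrandom probability measure $\mu$. Suppose also that
$m_{\mu}(z)=\int(\lambda-z)^{-1}\mu(\dd\lambda)$ tends to some
$m_{\ast}\in\C^{+}$ as $z\in\C^{+}$ tends to $E\in\R$. Then, for every sequence
$E_{d}\rightarrow E$,
\[
\sum_{i=1}^{d}\delta_{d(\lambda_{i}(X(t))-E_{d})}\Rightarrow\Sine(\im m_{\ast}/\pi).
\]
\end{theorem}

\begin{proof}
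Fix $\delta\in(0,t)$ and $z\in\C^{+}$, and put $m=m_{\mu}(z)$. We claim that
\begin{equation}
\tfrac{1}{d}\,s_{X(t-\delta)}(z-\delta\Phi(m))\longrightarrow m
\quad\text{in probability}. \label{back}
\end{equation}
Apply Lemma \ref{noise} with the disc $\mathcal{D}$ defined from $m$, with
$A=dX(t-\delta)$ and $T=\delta d$, and with the path (\ref{char}) ending at
$zd$. Then $F_{T}\rightarrow m$ and $\sup|Z|\rightarrow0$ in probability. The
jumps of $F$ are $O(1/d)$ by (\ref{jump}). On every interval $[\tau,T]$ on which
$F$ stays in $\mathcal{D}$, formula (\ref{ito1}) gives
\[
|F_{\tau}-m|\leq|F_{T}-m|+2\sup|Z|+\frac{C}{d}\int_{\tau}^{T}|F_{a}-m|\,\dd a.
\]
By Gronwall's lemma, $|F-m|=o(1)$ uniformly on such intervals. As the jumps are
small, $F$ stays in $\mathcal{D}$ on all of $[0,T]$ with probability tending to
one. Hence $F_{0}\rightarrow m$, which is (\ref{back}).

Apply (\ref{back}) with $z=E+\delta\zeta$, for $\zeta$ in a countable dense
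subset of $\C^{+}$. By a diagonal argument, the difference of its two sides
still tends to zero for some $\delta=\delta_{d}\rightarrow0$ with
$\delta_{d}d\rightarrow\infty$ and $E_{d}-E=o(\delta_{d})$. The functions
$w\mapsto d^{-1}s_{X(t-\delta_{d})}(E_{d}+\delta_{d}w)$ therefore tend to
$m_{\ast}$ along sequences of points converging to $\zeta-\Phi(m_{\ast})$. By
compactness in $\mathcal{H}$ and the identity theorem, they tend to $m_{\ast}$
everywhere, in probability. Now apply Theorem \ref{main} to the process started
at time $t-\delta_{d}$.
\end{proof}

\begin{example}
Any independent summand of $X(t)$ can be included in $X(0)$. So Theorem
\ref{fixed} holds for every sequence of Hermitian L\'{e}vy processes that has a
nondegenerate process $d^{-1}L(td)$ as an independent component, whatever its
other jumps are.

In particular it applies to the ensembles of \cite{BG} and \cite{CD} attached to
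any infinitely divisible law other than a point mass. Their directions are
uniform on the sphere, and their Gaussian covariance dominates half of the one
in (\ref{X}). Their limit $\mu$ is the Bercovici--Pata image of the given law.
Sine statistics hold at every point near which $\mu$ has a positive H\"{o}lder
continuous density. No moments are needed. For the Cauchy law, which is its own
image, they hold at every $E\in\R$.
\end{example}

\subsection{The dynamics in equilibrium}

Let $\xi$ have law $\Sine(\rho)$. Its number variance grows logarithmically, so
the centered counting function $D(u)=\int_{0}^{u}(\xi(\dd\lambda)-\rho\,\dd\lambda)$
satisfies $\E|D(u)|\leq C(1+|u|)^{1/2}$, and $D(u)=o(|u|)$ almost surely.
Integration by parts shows that
\begin{equation}
s_{\xi}(z):=\re m_{\ast}+\lim_{K\rightarrow\infty}\int_{-K}^{K}\frac{\xi(\dd\lambda)}{\lambda-z}
=m_{\ast}+\int_{\R}\frac{D(u)}{(u-z)^{2}}\,\dd u \label{sxi}
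\end{equation}
exists almost surely, and that $s_{\xi}(\ii y)\rightarrow m_{\ast}$ in
probability as $y\rightarrow\infty$. Compare \cite{AW}.

\begin{theorem}
\label{dynamics}Assume the hypotheses of Theorem \ref{main}, or those of
Theorem \ref{fixed} with $t_{d}=t$. Then the process
\[
\tau\longmapsto\sum_{i=1}^{d}\delta_{d(\lambda_{i}(X(t_{d}+\tau/d))-E_{d})},\qquad\tau\geq0,
\]
converges in finite-dimensional distributions to a stationary Markov process
$(\xi_{\tau})_{\tau\geq0}$ with marginal law $\Sine(\rho)$. Its transitions are
given by (\ref{K}) with $s_{\tau}=s_{\xi_{\tau}}$. Its law depends only on
$\beta$, $m_{\ast}$ and the triplet $(\sigma^{2},\nu,\gamma)$.
\end{theorem}

\begin{proof}
In both cases $B=d(X(t_{d})-E_{d})$ is prepared; in the second this was shown in
the proof of Theorem \ref{fixed}. Let $s$ be a subsequential limit of $s_{B}$.
It has the form (\ref{nev}), and its poles form a $\Sine(\rho)$ process $\xi$.
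Hence $s-s_{\xi}$ is constant in $z$. Both functions tend to $m_{\ast}$ in
probability along the imaginary axis, so $s=s_{\xi}$. Thus
$s_{B}\Rightarrow s_{\xi}$, and Proposition \ref{micro} gives a Markov limit
$(s_{\tau})$.

For each fixed $a>0$, the same argument applies at the time $t_{d}+a/d$, since
regularity on the scales $n$ and $n+a$ is equivalent. It follows that
$(s_{a+\tau})_{\tau\geq0}$ has the law of $(s_{\tau})_{\tau\geq0}$. It also
follows that $s_{a}$ is almost surely the function (\ref{sxi}) of its own
poles. So the process of the poles is stationary and Markov.
\end{proof}

\begin{remark}
(a) Let $\sigma=0$ and let $\nu$ be finite. The limit is then a rigid
translation interrupted by the steps $\mathcal{T}_{r}$ at rate $\nu(\dd r)$.
Between consecutive poles, $h_{s}$ increases from $-\infty$ to $\infty$. So at
each jump all the particles move, and the new configuration strictly
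interlaces the old one. This is the microscopic form of the simultaneous jumps
in \cite{PR}. The jumps occur at the rate $\nu(\R)$, so the limit dynamics does
depend on the triplet.

(b) For $\sigma=0$ the stochastic equation of \cite{PR} contains no term
$1/(\lambda_{i}-\lambda_{j})$. Theorem \ref{main} and Proposition \ref{sharp}
show that the local equilibrium and the order of the time needed to reach it
are nevertheless those of the Dyson--Brownian motion. In the proof, the missing
Gaussian component is supplied by (\ref{pair}). That identity needs eigenvalues
on both sides of $E_{d}$, and we make no claim at the edge of the spectrum.
\end{remark}

\end{document}
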